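\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\widetilde x}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Sw}{Sw}

\title{\textbf{Sharp Step Complexity of the Latent Schr\"odinger Bridge Diffusion Sampler}}
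\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The end-to-end guarantee of Jiao, Kang, Lin, Liu and Zuo for the latent Schr\"odinger bridge diffusion model requires step sizes below an unquantified threshold. We determine this threshold, in the worst case over ReLU networks of their size that meet their score estimation bound. Consider $n$ samples, latent dimension $d$ and smoothness $\beta$. On the equispaced grid, their Wasserstein rate $n^{-\beta/(d+2\beta)}$ requires $\exp(\Theta(\log^5n))$ steps. Below this number a single network, with the same training loss as the empirical risk minimizer, has constant error for every step count. Geometric and power-law schedules also need superpolynomially many steps. The best fixed grid needs $n^{(d+\beta)/(d+2\beta)}$ steps, up to logarithmic factors, while $n^{\beta/(d+2\beta)}$ randomized steps suffice. The main tools are a small ReLU network that recognizes rational numbers and a first-order Wasserstein stability bound for the Euler--Maruyama scheme.

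\vspace{0.5cm}\noindent{\bf KEY WORDS}: Diffusion models, Schr\"odinger bridge, Time discretization, Lower bounds, ReLU networks.
\end{abstract}

\section{Introduction}
Diffusion models \cite{song} generate data by integrating a stochastic differential equation whose drift is a trained network. Their theory has two parts. The statistical part bounds the score error averaged over a continuum of noise levels \cite{oko,mchen}. The numerical part bounds the error of a discretized sampler, assuming that the score is accurate at the finitely many levels it visits \cite{schen,benton,liyan}. A guarantee for a model trained in continuous time must therefore pass from an integral to a sum.

Jiao, Kang, Lin, Liu and Zuo \cite{jiao} take this step for a Schr\"odinger bridge in the latent space of a pre-trained autoencoder. They fit a ReLU network to the score of a $\beta$-H\"older latent density in dimension $d$, using $n$ samples, and run the Euler--Maruyama (EM) scheme. Their Theorems 4.6, 4.8 and 4.9 give the latent Wasserstein rate $\tO(n^{-\beta/(d+2\beta)})$ when all step sizes are
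\[
\mathcal O\big(\min\{\Delta_n,\ n^{-6\beta/(d+2\beta)}\}\big).
\]
The number $\Delta_n$ comes from the convergence of Riemann sums and is not estimated. The running time of the sampler is thus left open:

{\it How small must $\Delta_n$ be, and how few steps are enough if the time grid is chosen as well as possible?}

We answer both questions in the worst case over networks that have the size prescribed in \cite{jiao} and meet the score bound given there. Our contributions are the following.
\begin{itemize}
\item \emph{The threshold is $\Delta_n=\exp(-\Theta(\log^5n))$.} Any network can be modified, independently of the data, so that its training loss is unchanged with overwhelming probability while its sampler fails on all equispaced grids with at most $\exp(c\log^5n)$ steps. This holds for every target. Conversely, every accurate network succeeds on every grid of mesh $\exp(-C\log^5n)$. Geometric and power-law schedules can be made to fail for all step counts up to $n^{\log n}$.
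\item \emph{The best fixed grid needs $n^{(d+\beta)/(d+2\beta)}$ steps}, up to logarithmic factors. We find its worst-case error for every number of steps. In particular, if $d>5\beta$, no fixed grid with $\mathcal O(n^{6\beta/(d+2\beta)})$ steps guarantees the rate.
\item \emph{A randomized grid needs at most $n^{\beta/(d+2\beta)}$ steps.} Compared with the best fixed grid, randomization saves a factor of the order of the number of network parameters.
\end{itemize}

\subsection{Related work}
The analyses \cite{schen,benton,liyan} assume accuracy at the grid points, and Oko, Akiyama and Suzuki \cite{oko} treat discretization by training on the sampler's own grid. Neither approach meets the problem studied here. Query lower bounds such as that of Xun and Price \cite{xun} concern growth with the dimension, which is fixed in this paper.

The closest negative result is due to Zhou \cite{zhou}, who shows that small score error does not guarantee Wasserstein convergence of discretized samplers, even within a fixed architecture. In that construction the parameters change with the number of steps, and the samplers still converge in probability. Here one network fails for all step counts up to a threshold, it misplaces a constant fraction of the mass, and the threshold is matched by an upper bound.

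Hiding bumps from quadrature nodes is a classical device. Grohs and Voigtlaender \cite{gv} and Berner, Grohs and Voigtlaender \cite{bgv} developed it for ReLU networks, and \cite{fgz} studies the computational hardness of integrating networks. Our lower bound for arbitrary grids uses this device. Telgarsky's sawtooth \cite{telgarsky} vanishes on one very fine equispaced grid. To treat all such grids at once, we adapt the pigeonhole reduction behind parallel algorithms for the greatest common divisor \cite{kmr,sorenson}.

Our stability bound combines Girsanov's theorem, as used in \cite{schen}, with the duality argument of Talay and Tubaro \cite{tt}. Li and Yan \cite{liyan} proved a first-order bound in total variation with the score error squared along the grid. To match our lower bound we need its first power, and we need the Wasserstein distance. Random evaluation times are a known remedy for coefficients that are irregular in time \cite{jn}.

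\subsection{Notations}
We write $d$ for the latent dimension, called $d^*$ in \cite{jiao}. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathbf e_1$ is the first basis vector. We put $z_+=\max\{z,0\}$ and $\clip(z,b,c)=\min\{c,\max\{z,b\}\}$, applied coordinatewise. Throughout,
\[
\eps=n^{-\frac{\beta}{d+2\beta}},\qquad N=\big\lceil n^{\frac{d}{d+2\beta}}\big\rceil,\qquad \tau=1-T\asymp\eps^2,\qquad \ell=\log(1/\tau)\asymp\log n,
\]
where $T$ is the early stopping time of \cite{jiao}. All statements are for sufficiently large $n$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model, and not on the target, the network or the grid. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $\log n$.

\subsection{Outlines}
Section \ref{sec:prel} collects definitions and known facts. Section \ref{sec:method} describes the estimator, the sampler and the grids. Section \ref{sec:theory} states the results, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

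\section{Preliminaries}\label{sec:prel}
\textbf{The Schr\"odinger bridge.} Dividing the latent variable by the constant noise scale $\sigma$ of \cite{jiao}, we take unit noise and a target density $p$ on the cube $Q=[-a,a]^d$, where $a=1/\sigma$. Let $Y\sim p$, and let $(X_u)_{u\ge0}$ be a Brownian motion started at $Y$. Write $q_u$ for the density of $X_u$ and $s^*(u,x)=\nabla\log q_u(x)$. The bridge from $q_1$ to $p$ is $x_t=X_{1-t}$. By time reversal \cite{hp},
\begin{equation}\label{eq:bridge}
\mathrm dx_t=s^*(1-t,x_t)\,\mathrm dt+\mathrm dw_t,\qquad 0\le t\le T,
\end{equation}
where $w$ is a Brownian motion in the filtration $(\mathcal F_t)$ of $(x_t)$.

\begin{definition}[ReLU networks]
$\mathrm{NN}(L,M,J,\kappa)$ is the set of ReLU networks with depth at most $L$, width at most $M$, and at most $J$ nonzero parameters, each of absolute value at most $\kappa$. The \emph{size} of a network is the larger of its width and its number of nonzero parameters.
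\end{definition}

\begin{definition}[Reducer]
For $R>1$, an \emph{$R$-reducer} is a continuous function $\Phi$ on $[0,\infty)^2$ with two properties. First, $0\le\Phi(x,y)\le\max\{x,y\}/R$. Second, the quadrant splits into finitely many sectors with apex $0$, on each of which $\Phi(x,y)=ix+jy$ for some $(i,j)\in\mathbb Z^2\setminus\{0\}$.
\end{definition}

\begin{proposition}\label{prop:nn}
\begin{enumerate}
\item[(a)] On any line, a network of depth $L$ and width $M$ has at most $(M+1)^L$ affine pieces, since each layer splits a piece into at most $M+1$ pieces.
\item[(b)] \cite[Lemma 5.3]{cjlz} For $\kappa,C_0\ge2$ and $0<\delta<1$, every subset of $\mathrm{NN}(L,M,J,\kappa)$ contains a $\delta$-net for the uniform norm on $[0,1]\times[-C_0,C_0]^d$ whose log-cardinality is $\lesssim JL\log(LM\kappa C_0/\delta)$.
\item[(c)] \cite[Lemma A.2]{sh} For every integer $D\ge1$, some network $[0,1]^2\to[0,1]$ of depth $\mathcal O(D)$, width $6$ and parameters bounded by $1$ approximates $xy$ within $2^{-D}$.
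\end{enumerate}
\end{proposition}

\begin{proposition}[{\cite[Theorem 1]{peyre}}]\label{prop:peyre}
For probability measures $\mu,\nu$, the second-order Wasserstein distance satisfies
$W_2(\mu,\nu)\le2\sup\{\int f\,\mathrm d(\nu-\mu):f\in C^1,\ \int\|\nabla f\|^2\mathrm d\mu\le1\}$.
\end{proposition}

\section{Method}\label{sec:method}
\subsection{Score Matching}
Following \cite{jiao}, let $\cC(L,M,J)$ consist of the networks $s\in\mathrm{NN}(L,M,J,\kappa)$ from $[\tau,1]\times\R^d$ to $\R^d$ that satisfy $s(u,x)=s(u,\clip(x,-C_0,C_0))$ and
\begin{equation}\label{eq:bound}
\|s(u,x)\|_\infty\le B/\sqrt u .
\end{equation}
Take latent samples $y_1,\dots,y_n\sim p$ and $m$ independent pairs $(v_j,z_j)\sim\mathrm U[\tau,1]\otimes\mathcal N(0,I_d)$, where $m\asymp n^{(d+8\beta)/(d+2\beta)}$. The estimator $\widehat s$ minimizes
\[
\widehat\cL(s)=\frac1{mn}\sum_{j=1}^m\sum_{i=1}^n\big\|s(v_j,y_i+\sqrt{v_j}z_j)+z_j/\sqrt{v_j}\big\|^2 .
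\]
We measure the accuracy of a network by
\[
e_s(u)=\|s(u,\cdot)-s^*(u,\cdot)\|_{L^2(q_u)},\qquad \cS_p(s)=\Big(\int_\tau^1e_s(u)^2\,\mathrm du\Big)^{1/2}.
\]
Theorem 4.5 of \cite{jiao} states that $\E\,\cS_p(\widehat s)^2\lesssim\eps^2\log^{19}n$ when $p$ is $\beta$-H\"older, bounded above and below on $Q$, and smooth near $\partial Q$.

\subsection{Sampling and Time Grids}
A \emph{grid} with $K$ steps is a sequence $\bu$ of noise levels $1=u_0>\dots>u_K=\tau$. Put $h_k=u_k-u_{k+1}$ and $\rho_k=h_k/u_k$. The EM scheme is
\begin{equation}\label{eq:em}
\tx_{k+1}=\tx_k+h_ks(u_k,\tx_k)+\sqrt{h_k}Z_k,\qquad \tx_0\sim q_1,
\end{equation}
with independent standard normal vectors $Z_k$. As in \cite{jiao}, the output is truncated. Fix $a'\ge a+1$, put $[x]=x\mathbf 1\{\|x\|_\infty\le a'\}$, and let $\pi(s,\bu)$ be the law of $[\tx_K]$. Besides arbitrary grids, we consider three families.

\medskip\noindent\textbf{Equispaced grids.} Here $u_k=1-kT/K$.

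\medskip\noindent\textbf{Analytic schedules.} Here $u_k=\gamma(k/K)$ for a decreasing bijection $\gamma:[0,1]\to[\tau,1]$. We require, for some constant $b$, that $\gamma$ be $n^b$-Lipschitz and that $\gamma^{-1}$ extend holomorphically to each disc $|z-v|<v/2$, $v\in[\tau,1]$, with modulus at most $n^b$. Examples are the geometric schedule $\gamma(t)=\tau^t$ and the power laws $\gamma(t)=(1-t+t\tau^{1/q})^q$, $q\ge1$, of \cite{karras}.

\medskip\noindent\textbf{Stratified grids.} For $K\ge4\ell+1$, put $\rho=\ell/(K-1)$, draw independent $\xi_k\sim\mathrm U(0,1)$, and set
\begin{equation}\label{eq:strat}
u_k=\exp(-(k-\xi_k)\rho),\qquad 1\le k\le K-1 .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
We give lower bounds in Section \ref{sec:lower}, give upper bounds in Section \ref{sec:upper}, and combine them in Section \ref{sec:main}. Two assumptions from \cite{jiao} are in force throughout. We need no smoothness of $p$.

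\begin{assumption}[Bounded Density]\label{ass:dens}
The target lies in the set $\cP$ of densities on $Q$ with $C_l\le p\le C_u$, where $0<C_l\le(2a)^{-d}\le C_u$. We write $\bar p\in\cP$ for the uniform density.
\end{assumption}

\begin{assumption}[Network Size]\label{ass:size}
$L\asymp\log^4n$, $M\asymp N\log^7n$, $J\asymp N\log^9n$, $\log\kappa\asymp\log^4n$ and $B\asymp C_0\asymp\sqrt{\log n}$.
\end{assumption}

We write $\cC=\cC(L,M,J)$ and $\cC^+=\cC(2L,3M,5J)$. Both classes satisfy Assumption \ref{ass:size}.

\subsection{Lower Bounds}\label{sec:lower}
If $\Phi$ is an $R$-reducer and $K<R$, then $\Phi(1,k/K)$ is a multiple of $1/K$ lying in $[0,1/R]$, so it is zero. A reducer therefore detects all fractions of small denominator. The next lemma shows that depth makes reducers cheap.

\begin{lemma}[Recognizing Rationals]\label{lem:reducer}
Let $R\ge4$ and $r\ge\max\{1,\log\log R\}$ be integers. Some $R^{r^2}$-reducer is computed by a ReLU network of depth at most $Cr^2$ and size at most $CR^4(r\log R)^6$, with parameters bounded by $CR^{r+1}$.
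\end{lemma}

\begin{theorem}[Equispaced Grids and Analytic Schedules]\label{thm:equi}
There are $K_0\ge\exp(c\log^5n)$ and a set $U\subset[\tau,1]$ of measure at most $1/K_0$ with the following property. For all $s,s'\in\cC$ there is $s^\sharp\in\cC^+$ such that
\begin{enumerate}
\item[(i)] $s^\sharp(u,\cdot)=s(u,\cdot)$ for every $u\notin U$;
\item[(ii)] $s^\sharp(u,\cdot)=s'(u,\cdot)$ at every node $u$ of every equispaced grid with $K\le K_0$ steps.
\end{enumerate}
If $s'=0$, then for every $p\in\cP$ and each of these grids,
\begin{equation}\label{eq:fail}
\cS_p(s^\sharp)^2\le\cS_p(s)^2+K_0^{-1/2}\qquad\text{and}\qquad W_2(\pi(s^\sharp,\bu),p)\ge c .
\end{equation}
The same statements hold for the grids of any given analytic schedule, with $K_0=n^{\log n}$.
\end{theorem}

\begin{corollary}[Empirical Risk Minimizers]\label{cor:erm}
Take $s'=0$, and let $\widehat s$ minimize $\widehat\cL$ over $\cC$. The class $\cC^\sharp=\cC\cup\{s^\sharp:s\in\cC\}$ does not depend on the data, and $\cC\subset\cC^\sharp\subset\cC^+$. With probability at least $1-2m/K_0$, the network $\widehat s^{\,\sharp}$, which satisfies \eqref{eq:fail}, is an exact minimizer of $\widehat\cL$ over $\cC^\sharp$.
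\end{corollary}

\begin{remark}
Property (ii) does not involve the EM scheme. Any solver that evaluates the network only at these nodes sees the unrelated network $s'$. This includes Runge--Kutta methods with rational stages, and it means that retrying with other step counts below $K_0$ does not help.
\end{remark}

\begin{remark}\label{rem:scope}
The analysis in \cite{jiao} uses the network class only through upper bounds on its size and through the fact that it contains a good approximant. It therefore applies to $\cC^\sharp$ as it does to $\cC$, and Corollary \ref{cor:erm} shows that no argument from these properties can give a polynomial $1/\Delta_n$. We do not claim that every minimizer fails, that the minimizer over the full class $\cC^+$ fails, or that gradient descent finds such networks.
\end{remark}

The next theorem covers every grid.

\begin{theorem}[Arbitrary Grids]\label{thm:any}
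For every grid $\bu$ with $K$ steps and every $s\in\cC$, there is $s^\flat\in\cC^+$ with
\[
\cS_{\bar p}(s^\flat)\le\cS_{\bar p}(s)+\eps\qquad\text{and}\qquad W_2(\pi(s^\flat,\bu),\bar p)\gtrsim\ell^{-3}\min\{1,\ \eps+N/K\}.
\]
\end{theorem}

\subsection{Upper Bounds}\label{sec:upper}
\begin{theorem}[Stability]\label{thm:stab}
Let $p\in\cP$, let $s$ be measurable and satisfy \eqref{eq:bound}, and let $\bu$ be a grid with $\max_k\rho_k\le1/2$. Then
\[
W_2(\pi(s,\bu),p)\lesssim\sqrt\tau+\sqrt\ell\,\sum_{k<K}\frac{h_k}{\sqrt{u_k}}\,e_s(u_k)+\ell\sum_{k<K}\rho_k^2 .
\]
If $\tx_0$ has density $\lambda q_1$ instead of $q_1$, the bound holds with the additional term $\|\lambda-1\|_{L^4(q_1)}$.
\end{theorem}

\begin{remark}
The bound is linear in $e_s(u_k)$. A network that is wrong on a fraction $\theta$ of a stratified grid therefore costs $\tO(\theta)$, where a relative entropy bound would give $\tO(\sqrt\theta)$. The theorem also replaces the step $W_2\lesssim\mathrm{TV}$ in \cite[Appendix D.2]{jiao}. Bounded support alone gives only $W_2^2\lesssim\mathrm{TV}$.
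\end{remark}

\begin{theorem}[Fine and Stratified Grids]\label{thm:upper}
\begin{enumerate}
\item[(i)] If $\max_kh_k\le\exp(-C\log^5n)$, then for all $p\in\cP$ and $s\in\cC^+$,
\[W_2(\pi(s,\bu),p)\lesssim\ell\,\cS_p(s)+\eps .\]
\item[(ii)] For the stratified grid, each $p\in\cP$ and each $s\in\cC^+$,
\[\E_\bu W_2(\pi(s,\bu),p)\lesssim\ell\,\cS_p(s)+\eps+\ell^3/K .\]
\item[(iii)] With probability at least $1-1/n$, the stratified grid satisfies, simultaneously for all $p\in\cP$ and $s\in\cC^+$,
\[W_2(\pi(s,\bu),p)\lesssim\ell\,\cS_p(s)+\eps+\ell^{19}N/K .\]
\end{enumerate}
\end{theorem}

\subsection{Main Result}\label{sec:main}
Call a pair $(p,s)\in\cP\times\cC^+$ \emph{accurate} if $\cS_p(s)\le\eps\log^{10}n$. By Markov's inequality, an estimator obeying \cite[Theorem 4.5]{jiao} is accurate with probability tending to one. Define
\[
\mathrm{Err}(\bu)=\sup\{W_2(\pi(s,\bu),p):(p,s)\text{ accurate}\}.
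\]
The lower bounds need one accurate network to start from.

\begin{assumption}[Approximation]\label{ass:approx}
Some $s\in\cC$ satisfies $\cS_{\bar p}(s)\lesssim\eps\log n$.
\end{assumption}

For the class of \cite{jiao}, this is their Lemma 4.3 applied to the uniform density.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:dens}--\ref{ass:approx} hold.
\begin{enumerate}
\item[(i)] The equispaced grid has $\mathrm{Err}(\bu)\ge c$ for every $K\le\exp(c\log^5n)$, and $\mathrm{Err}(\bu)=\tO(n^{-\beta/(d+2\beta)})$ for every $K\ge\exp(C\log^5n)$.
\item[(ii)] For every $K\ge1$, the infimum over grids with $K$ steps is
\[
\inf_\bu\mathrm{Err}(\bu)=\widetilde\Theta\Big(\min\Big\{1,\ n^{-\frac\beta{d+2\beta}}+\frac{n^{d/(d+2\beta)}}K\Big\}\Big).
\]
\item[(iii)] The stratified grid has $\E_\bu W_2(\pi(s,\bu),p)=\tO(n^{-\beta/(d+2\beta)}+1/K)$ for every accurate pair.
\end{enumerate}
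\end{theorem}

\begin{remark}
By (ii), the rate $n^{-\beta/(d+2\beta)}$ needs $\widetilde\Theta(n^{(d+\beta)/(d+2\beta)})$ fixed steps, and no number of steps extracts a better exponent from the score bound alone. The results pass to the data space: a Lipschitz decoder changes the upper bounds by a constant factor, and an isometric decoder preserves the lower bounds.
\end{remark}

\begin{remark}
The theorems of \cite{jiao} start the sampler from $q_1$, whereas their Algorithm 1 starts it from a noised training point. In that case $\lambda(x)=n^{-1}\sum_i\phi(x-y_i)/q_1(x)$, where $\phi$ is the standard normal density. The summands are independent, have mean one, and are bounded by $Ce^{C\|x\|}$. Hence $\E\|\lambda-1\|_{L^4(q_1)}\lesssim n^{-1/2}\le\eps$, and our upper bounds persist in expectation. The proofs of Theorems \ref{thm:equi} and \ref{thm:any} apply without change, conditionally on the data.
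\end{remark}

\section{Conclusion}\label{sec:con}
The step size threshold in the latent Schr\"odinger bridge guarantee is superpolynomially small in the worst case. The obstruction is the arithmetic structure of the usual schedules, which a deep network can recognize with few parameters. Against a fixed grid without such structure, a network can corrupt only about one node per parameter, and this leads to the optimal count $n^{(d+\beta)/(d+2\beta)}$. Drawing the grid independently of the network removes the dependence on its size. We have not proved a lower bound on the number of randomized steps, and it remains open whether particular training algorithms avoid the networks constructed here.

\section*{Appendix}
\appendix
Section \ref{app:red} constructs the reducers, and Section \ref{app:low} proves the lower bounds. Sections \ref{app:stab} and \ref{app:up} prove the upper bounds, and Section \ref{app:main} proves the main result. Section \ref{app:aux} contains two auxiliary lemmas used throughout.

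\section{Recognizing Rational Numbers}\label{app:red}
\begin{proof}[Proof of Lemma \ref{lem:reducer}]
\textbf{A first reducer.} Let
\[
\Phi_0(x,y)=\min\{|ix-jy|:\ i,j\in\{0,\dots,R\},\ (i,j)\ne(0,0)\}.
\]
If $0\le y\le x$ and $x>0$, Dirichlet's approximation theorem gives $1\le j\le R$ and $0\le i\le R$ with $|jy/x-i|\le1/R$. By symmetry, $\Phi_0$ is an $R$-reducer.

\medskip\noindent\textbf{From an $A$-reducer to an $A^r$-reducer.} Let $\Phi$ be an $A$-reducer with $A\ge4$. On the cone $\{x\ge y\ge0\}$ define
\[
\Psi(x,y)=\min_{0\le j\le r\log_2A}\max\{\Phi(x,2^jy),\ x-2^{j+1}y\},\qquad
\mathsf E(x,y)=\big(\max\{y,\Psi\},\min\{y,\Psi\}\big),
\]
where $j$ runs over integers. The function $\Psi$ has three properties.

(a) We have $0\le\Psi\le x$. For the upper bound, take $j=0$.

(b) If $y>x/A^r$, then $\Psi\le x/A$. To see this, take $j$ with $2^jy\le x<2^{j+1}y$.

(c) Every linear piece of $\Psi$ is an integer form with nonzero coefficient of $x$. Otherwise, on some open sector, $\Psi=\Phi(x,2^jy)=i2^jy\ge x-2^{j+1}y$ for an integer $i\ge1$. Then $2^jy\le\Psi\le\max\{x,2^jy\}/4$, which forces $2^jy\le\Psi\le x/4$. It follows that $x-2^{j+1}y\ge x/2>\Psi$, a contradiction.

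Given $(x,y)$ in the quadrant, let $(x_0,y_0)=(\max\{x,y\},\min\{x,y\})$ and $(x_{i+1},y_{i+1})=\mathsf E(x_i,y_i)$. We claim that $\Phi'(x,y)=y_{2r}$ is an $A^r$-reducer. By (c), $\mathsf E$ is given by a nonsingular integer matrix on each of finitely many sectors. This property is preserved by composition, so every piece of $\Phi'$ is a nonzero integer form.

By (a), both $x_i$ and $y_i$ are nonincreasing. Suppose that $y_{2r}>x_0/A^r$. Then (b) applies at every step and gives $x_{i+1}y_{i+1}=y_i\Psi(x_i,y_i)\le x_iy_i/A$. Hence $y_{2r}^2\le x_{2r}y_{2r}\le x_0^2A^{-2r}$, a contradiction. This proves the claim.

Applying this construction to $\Phi_0$ gives an $R^r$-reducer $\Phi_1$. Applying it to $\Phi_1$ gives an $R^{r^2}$-reducer $\Phi_2$. We use two stages to keep the parameters small.

\medskip\noindent\textbf{The network for $\Phi_1$.} In the first stage, the pieces of $\mathsf E$ come from a list of $\mathcal O(R^2r\log R)$ linear forms with coefficients at most $R^{r+1}$ in absolute value. Sectors change only on rays where two of the forms agree, and there are $\mathcal O(R^4r^2\log^2R)$ such rays. Each coordinate of $\mathsf E$ can therefore be written as
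\[
c'x+c''y+\textstyle\sum_ic_i(y-\theta_ix)_+,\qquad 0<\theta_i<1,
\]
with one term per ray and coefficients at most $2R^{r+1}$ in absolute value. This is a network with one hidden layer. Its outputs are nonnegative and pass unchanged through a further ReLU layer, so copies can be chained without multiplying parameters. Thus $\Phi_1$ has depth $\mathcal O(r)$, size $\mathcal O(R^4r^3\log^2R)$ and parameters $\mathcal O(R^{r+1})$.

\medskip\noindent\textbf{The network for $\Phi_2$.} In the second stage $j$ takes $\mathcal O(r^2\log R)$ values, and $2^{j+1}\le2R^{r^2}$. All the numbers $2^jy$ and $2^{j+1}y$ are computed in $r+1$ layers with parameters at most $R^r$. We apply copies of $\Phi_1$ in parallel and take the maxima. The minimum is computed by a binary tree of depth $\mathcal O(\log(r^2\log R)+1)=\mathcal O(r)$. So $\mathsf E$ has depth $\mathcal O(r)$ and size $\mathcal O(R^4r^5\log^3R)$. Chaining $2r$ copies proves the lemma.
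\end{proof}

\section{Lower Bounds}\label{app:low}
\subsection{Equispaced grids and analytic schedules}
\begin{proof}[Proof of Theorem \ref{thm:equi}]
Put $R=\lfloor N^{1/5}\rfloor$, let $\Phi$ be given by Lemma \ref{lem:reducer}, and let $\varphi(t)=\Phi(1,t)$ on $[0,1]$. As noted before that lemma, $\varphi(k/K)=0$ whenever $K<R^{r^2}$. Each piece $i+jt$ of $\varphi$ has $j\ne0$, because $0\le\varphi<1$ and $(i,j)\ne0$. All slopes are therefore at least one in absolute value. If $P$ is the number of pieces, then
\begin{equation}\label{eq:sublevel}
|\{t\in[0,1]:\varphi(t)\le\delta\}|\le P\delta\qquad(\delta>0).
\end{equation}

\noindent\textbf{Equispaced grids.} Take $r=\lfloor c_1\log^2n\rfloor$, with $c_1$ so small that $\varphi$ has depth at most $L/2$. Its size is $o(N)$, and its parameters are at most $\exp(\mathcal O(\log^3n))\le\kappa$. Let $K_0=R^{r^2}-1=\exp(\Theta(\log^5n))$ and
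\[
g(u)=\big(1-PK_0\,\varphi((1-u)/T)\big)_+ .
\]
By Proposition \ref{prop:nn}(a), $PK_0\le\exp(\mathcal O(\log^5n))$. Multiplication by this number takes $\mathcal O(\log n)$ layers with parameters at most $\kappa$. So $g$ is a gate in the sense of Lemma \ref{lem:switch}. It equals one at all the nodes in (ii), and $U=\{g>0\}$ has measure at most $1/K_0$ by \eqref{eq:sublevel}. The network $s^\sharp=\Sw(s,s';g)$ satisfies (i) and (ii).

By Lemma \ref{lem:score}(a), $\cS_p(s^\sharp)^2\le\cS_p(s)^2+C|U|\ell/\tau$, which gives the first bound in \eqref{eq:fail}. If $s'=0$, then $\tx_K$ has the law of $Y+\sqrt{1+T}Z$, with $Z$ standard normal. It lies in $\{a+\frac12\le\|x\|_\infty\le a+1\}$ with probability bounded below. Such points are not truncated and are at distance at least $\frac12$ from $Q$. This gives the second bound.

\medskip\noindent\textbf{Analytic schedules.} Take instead $r=\lceil\log^{3/4}n\rceil$, so that $R^{r^2}>n^{\log n}$. Now $\varphi$ has depth $\mathcal O(\log^{3/2}n)$, size $o(N)$ and parameters at most $\exp(\mathcal O(\log^{7/4}n))$. Both $P$ and the Lipschitz constant of $\varphi$ are thus at most $\exp(\mathcal O(\log^{13/4}n))$. Put $D=\lceil\log^{7/2}n\rceil$ and $\delta=2^{-D/4}$.

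We approximate $\gamma^{-1}$ by a network. The points $b_j=\min\{1,\tau(5/4)^j\}$ split $[\tau,1]$ into $\mathcal O(\ell)$ intervals. Let $\chi_j(u)=2(\clip(u,b_j,b_{j+1})-b_j)/b_j\in[0,\frac12]$. Telescoping and Cauchy's estimates give
\[
\gamma^{-1}(u)=\gamma^{-1}(\tau)+\sum_j\sum_{i\ge1}c_{ji}\chi_j(u)^i,\qquad|c_{ji}|\le n^b .
\]
Keep the terms with $i\le D$, compute each power by a binary tree of the networks in Proposition \ref{prop:nn}(c), and clip the result to $[0,1]$. Errors add along each tree. The resulting network $\vartheta$ has error $\lesssim n^b\ell D^22^{-D}$, which is below $2^{-D/2}$. It has depth $\mathcal O(D\log D)=o(L)$, polylogarithmic size, and parameters polynomial in $n$.

It follows that $|\varphi\circ\vartheta-\varphi\circ\gamma^{-1}|\le\delta$. Since $1/\delta\le\kappa$, the function $g=\clip(2-\varphi\circ\vartheta/\delta,0,1)$ is a gate. It equals one at $\gamma(k/K)$ for all $K\le n^{\log n}$. Moreover, $\{g>0\}\subset\gamma(\{\varphi\le3\delta\})$, a set of measure at most $3n^bP\delta\le n^{-\log n}$. The rest of the proof is unchanged.
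\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:erm}]
With probability at least $1-m|U|/T$, no training level $v_j$ lies in $U$. In that event $\widehat\cL(s^\sharp)=\widehat\cL(s)$ for all $s\in\cC$.
\end{proof}

\subsection{Arbitrary grids}
\begin{proof}[Proof of Theorem \ref{thm:any}]
We construct $s^0,s^1\in\cC^+$ with $\cS_{\bar p}(s^i)\le\cS_{\bar p}(s)+\eps$, and show that one of the errors $\eta_i=W_2(\pi(s^i,\bu),\bar p)$ is large. Let $\tx^0,\tx^1$ be the two chains, with the same starting point and the same noise. By \eqref{eq:bound}, the total drift of either chain from index $k$ onward has maximum norm at most
\begin{equation}\label{eq:drift}
\textstyle\sum_{j\ge k}Bh_j/\sqrt{u_j}\le2B\sqrt{u_k}.
\end{equation}
Put $u_*=c_*/\ell$ and $u_{**}=c_{**}/\ell^3$, where first $c_*$ and then $c_{**}$ are chosen small enough.

\medskip\noindent\textbf{Case I: no node lies in $(u_{**},u_*]$.} Let $k$ be the last index with $u_k>u_*$. Then $u_{k+1}\le u_{**}$ and $h_k\ge\theta:=u_*/2$. With $g(u)=(1-|u-u_k|/\tau^2)_+$, let
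\[
s^0=\Sw(s,0;g),\qquad s^1=\Sw(s,(\theta/h_k)\mathbf e_1;g).
\]
Each change increases $\cS_{\bar p}^2$ by at most $C\tau^2\ell/u_*\le\eps^2$. The steps before $k$ at which $g>0$ have total length at most $\tau^2$. Together with \eqref{eq:drift}, this gives
\[
\|\tx^1_K-\tx^0_K-\theta\mathbf e_1\|_\infty\le2B\tau^2/\sqrt{u_*}+4B\sqrt{u_{**}}\le\theta/2 .
\]
Suppose that $\eta_0^2\le\theta^3/(2048a)$, and couple $[\tx^0_K]$ optimally with $Y\sim\bar p$. We have $\mathbb P(Y_1\ge a-\theta/8)=\theta/(16a)$, while Markov's inequality gives $\mathbb P(\|[\tx_K^0]-Y\|>\theta/8)\le\theta/(32a)$. So with probability at least $\theta/(32a)$, the point $[\tx^0_K]$ has first coordinate at least $a-\theta/4$ and maximum norm at most $a+\theta/8$. Being nonzero, it equals $\tx^0_K$. On this event $\tx^1_K$ is not truncated and has first coordinate at least $a+\theta/4$. Thus $\eta_1^2\ge\theta^3/(512a)$. In either case $\max\{\eta_0,\eta_1\}\gtrsim\ell^{-3/2}$, which suffices.

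\medskip\noindent\textbf{Case II: some node lies in $(u_{**},u_*]$.} The steps with $u_k\le u_*$ have total length at least $u_{**}/2$. Let $I$ index the $N$ longest of them, or all of them if there are fewer. Define
\begin{align*}
g_0(u,x)&=\clip\big(\min\{3-u/u_*,\ 3-4\|x\|_\infty/a\},0,1\big),\qquad\psi(x)=(1-4\|x\|_\infty/a)_+,\\
g_1(u)&=\min\Big\{1,\ \eps\clip(2-u/u_*,0,1)+\sum_{k\in I}\big(1-N|u-u_k|/\tau^2\big)_+\Big\},\\
s^0&=\Sw(s,0;g_0),\qquad s^1=s^0+\min\{g_1(u),\psi(x)\}\,\mathbf e_1 .
\end{align*}
The network $s^0$ vanishes on $\{u\le2u_*,\ \|x\|_\infty\le a/2\}$, and $s^1-s^0$ is supported in this set. So $s^1$ satisfies \eqref{eq:bound}, and $s^0,s^1\in\cC^+$ by Lemma \ref{lem:switch}. Also
\begin{equation}\label{eq:theta}
\theta:=\sum_kh_kg_1(u_k)\ge\frac{u_{**}}2\max\{\eps,\min\{1,N/K\}\}.
\end{equation}

For the uniform target, the $i$-th coordinate of $s^*$ is $\partial_{x_i}\log\mathbb P(|x_i+\sqrt uZ_i|\le a)$, with $Z$ standard normal. Where $g_0>0$ we have $\tau\le u\le3u_*$ and $\|x\|_\infty\le3a/4$, so $\|s^*\|\le Cu^{-1/2}e^{-a^2/(32u)}\le\tau$ if $c_*$ is small. Each coordinate of $s^0$ lies between $0$ and that of $s$. Therefore
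\[
\cS_{\bar p}(s^0)\le\cS_{\bar p}(s)+\tau,\qquad
\cS_{\bar p}(s^1)\le\cS_{\bar p}(s^0)+\|g_1\|_{L^2}\le\cS_{\bar p}(s)+3\tau+\eps\sqrt{2u_*},
\]
and both are at most $\cS_{\bar p}(s)+\eps$.

Let $k_0$ be the first index with $u_{k_0}<2u_*$. The two chains agree up to this index. Let $G$ be the event that $\|\sum_{k_0\le j<k}\sqrt{h_j}Z_j\|_\infty\le a/128$ for all $k\ge k_0$. For small $c_*$, the Gaussian maximal inequality gives $\mathbb P(G^c)\le\tau$, and $2B\sqrt{2u_*}\le a/64$. On $G$, by \eqref{eq:drift}, any two positions of one chain at indices $k\ge k_0$ are within $a/32$ in the maximum norm. There are then two possibilities.
\begin{itemize}
\item If $\|\tx^0_{k_0}\|_\infty>3a/8$, both chains stay where $\psi=0$, so they coincide.
\item Otherwise both stay where $s^0=0$ and neither is truncated. Hence
\[
([\tx^1_K]-[\tx^0_K])\cdot\mathbf e_1=\textstyle\sum_kh_k\min\{g_1(u_k),\psi(\tx^1_k)\}\ge0 .
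\]
\end{itemize}
If in addition $\|\tx^0_K\|_\infty\le a/16$, the second possibility holds and $\|\tx^1_k\|_\infty\le a/8$ for all $k\ge k_0$. Then $\psi(\tx^1_k)\ge1/2$, and the last sum is at least $\theta/2$.

We may assume that $\eta_0$ is below a small constant. In an optimal coupling with $Y\sim\bar p$, the event that $a/64\le\|Y\|_\infty\le a/32$ and $\|[\tx^0_K]-Y\|\le a/128$ then has probability at least some $c>0$. On it $[\tx_K^0]\neq0$, so $\|\tx^0_K\|_\infty\le a/16$. Comparing means, we obtain
\[
\eta_0+\eta_1\ge\E\,([\tx^1_K]-[\tx^0_K])\cdot\mathbf e_1\ge(c-\tau)\theta/2-2a'\tau\gtrsim\theta,
\]
because $\tau=o(\theta)$. Now \eqref{eq:theta} completes the proof.
\end{proof}

\section{Stability of the EM Scheme}\label{app:stab}
\begin{proof}[Proof of Theorem \ref{thm:stab}]
Write $\cE=\sum_kh_ku_k^{-1/2}e_s(u_k)$, $\Gamma=\sum_k\rho_k^2$ and $\eta=\|\lambda-1\|_{L^4(q_1)}$. Note that $\sum_k\rho_k\le\ell$. Since the left side of the claim is bounded, we may assume that $\eta\le1$. In this proof $|\cdot|_j$ is the $L^j$ norm under the law $\mathbb P$ of $(Y,X)$.

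\medskip\noindent\textbf{The drift mismatch.} Let $u=1-t\in(u_{k+1},u_k]$, so that $u\asymp u_k$. The difference between the drifts of \eqref{eq:em} and \eqref{eq:bridge} is $\delta_t=\alpha_t+\zeta_t$, where
\[
\alpha_t=(s-s^*)(u_k,X_{u_k}),\qquad\zeta_t=s^*(u_k,X_{u_k})-s^*(u,X_u).
\]
The increment $X_{u_k}-X_u$ is centered, is independent of $X_u$, and has covariance at most $h_kI_d$. Expand $s^*(u_k,\cdot)$ around $X_u$, to first and to second order respectively. Lemma \ref{lem:score}(b,c) gives
\begin{equation}\label{eq:zeta}
|\zeta_t|_4\lesssim\sqrt{h_k}/u_k,\qquad|\E[\zeta_t\mid X_u]|_2\lesssim h_ku_k^{-3/2}.
\end{equation}
By Lemma \ref{lem:score}(a), $\|\alpha_t\|^2\lesssim\ell/u_k$ outside an event of probability $\mathcal O(\tau^4)$, and $|\alpha_t|_8^2\lesssim\ell/u_k$. Splitting on this event and using the Cauchy--Schwarz inequality, we get $|\alpha_t|_4^4\lesssim\ell e_s(u_k)^2/u_k+\ell^2\tau^2/u_k^2$. Hence
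\begin{equation}\label{eq:V}
V:=\eta^2+\int_0^T|\delta_t|_4^2\,\mathrm dt\lesssim\eta+\sqrt\ell\,\cE+\Gamma+\ell^2\tau .
\end{equation}

\noindent\textbf{A stopped change of measure.} Let
\[
\Lambda_t=\lambda(x_0)\exp\Big(\int_0^t\delta\cdot\mathrm dw-\frac12\int_0^t\|\delta\|^2\Big),\qquad S=\inf\{t\le T:|\Lambda_t-1|\ge\tfrac12\},
\]
with $\inf\emptyset=\infty$. Put $H_t=\Lambda_t\mathbf 1\{t<S\}\le3/2$. Then $\Lambda_{t\wedge S}=\lambda(x_0)+\int_0^tH\delta\cdot\mathrm dw$ is a square-integrable martingale. By the Burkholder--Davis--Gundy and Minkowski inequalities, $D=\sup_{t\le T}|\Lambda_{t\wedge S}-1|$ satisfies $|D|_4\lesssim\sqrt V$. Define $\mathbb Q=\Lambda_{T\wedge S}\,\mathbb P$. Since $D\ge1/2$ on $\{S\le T\}$,
\begin{equation}\label{eq:D}
|H_t-1|_4\le2|D|_4\lesssim\sqrt V,\qquad\mathbb Q(S\le T)\le\E[(1+D)\mathbf 1\{D\ge\tfrac12\}]\le24\,\E D^4\lesssim V^2 .
\end{equation}

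By Girsanov's theorem, under $\mathbb Q$ the point $x_0$ has density $\lambda q_1$, and $\widetilde w_t=w_t-\int_0^{t\wedge S}\delta$ is an $(\mathcal F_t)$-Brownian motion. Run \eqref{eq:em} from $x_0$ with the increments of $\widetilde w$. Then $\tx_K=x_T$ on $\{S=\infty\}$, and on this event the density of $\mathbb Q$ is at most $3/2$. For $y\in Q$ and any $x$, we have $\|[x]-y\|\lesssim\min\{1,\|x-y\|\}$. If $\nu$ is the law of $Y$ under $\mathbb Q$, it follows that
\begin{equation}\label{eq:couple}
W_2^2(\pi(s,\bu),\nu)\lesssim\mathbb Q(S\le T)+\E\|X_\tau-Y\|^2\lesssim V^2+\tau .
\end{equation}

\noindent\textbf{Comparing $\nu$ with $p$.} The density $p$ is comparable to the uniform density on a cube, so it satisfies a Poincar\'e inequality. By Proposition \ref{prop:peyre}, it suffices to bound $\int f\,\mathrm d(\nu-p)$ for bounded $f$ with $\|f\|_{L^2(p)}\le1$. Let $F(u,x)=\E[f(Y)\mid X_u=x]$ and $G_t=\nabla F(1-t,x_t)$. By the Markov property and It\^o's formula, $\E[f(Y)\mid\mathcal F_t]=F(1,x_0)+\int_0^tG\cdot\mathrm dw$. The It\^o isometry gives
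\[
\int f\,\mathrm d(\nu-p)=\E[(\lambda(x_0)-1)F(1,x_0)]+\int_0^T\E\big[\{H_t\alpha_t+\zeta_t+(H_t-1)\zeta_t\}\cdot G_t\big]\,\mathrm dt .
\]
The first term is at most $\eta$. By Lemma \ref{lem:score}(d), $|G_t|_2\lesssim u_k^{-1/2}$, and $G_t$ is a function of $X_u$. By \eqref{eq:zeta}, \eqref{eq:D} and H\"older's inequality, the three parts of the integral are at most constant multiples of
\[
\cE,\qquad\Gamma,\qquad\sqrt V\sum_k\rho_k^{3/2}\le\sqrt{V\ell\Gamma}\le V+\ell\Gamma .
\]
So $W_2(\nu,p)\lesssim\eta+\cE+V+\ell\Gamma$. Combine this with \eqref{eq:V}, \eqref{eq:couple} and $\ell^2\tau\lesssim\sqrt\tau$.
\end{proof}

\section{Fine and Stratified Grids}\label{app:up}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
In each case we bound the quantities $\cE$ and $\Gamma$ of Section \ref{app:stab}, and apply Theorem \ref{thm:stab}.

\medskip\noindent\textbf{Part (i).} Let $\Delta=\max_kh_k$ and $P=(3M+1)^{2L}\le\exp(\mathcal O(\log^5n))$. For fixed $x$, Proposition \ref{prop:nn}(a) and \eqref{eq:bound} give $\int_\tau^1\|\partial_us(u,x)\|\,\mathrm du\lesssim PB/\sqrt\tau$. On $[\tau,1]$ we have $q_u\le\tau^{-d/2}q_1$ and $\partial_uq_u=\frac12(\operatorname{div}s^*+\|s^*\|^2)q_u$. With Lemma \ref{lem:score}(b), this yields
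\[
\int_\tau^1\big|\partial_u\big(\|s-s^*\|^2q_u\big)(u,x)\big|\,\mathrm du\lesssim P\tau^{-C}(1+\|x\|)^4q_1(x).
\]
Integrating in $x$ shows that $e_s^2$ has total variation $\lesssim P\tau^{-C}$. Therefore
\[
\sum_kh_ke_s(u_k)^2\le\cS_p(s)^2+C\Delta P\tau^{-C}\le\cS_p(s)^2+\tau^2,
\]
provided the constant in the mesh condition is large enough. The Cauchy--Schwarz inequality gives $\cE\le\sqrt\ell(\cS_p(s)+\tau)$. Finally, $\rho_k\le\Delta/\tau\le\tau$, so $\Gamma\le\ell\tau$.

\medskip\noindent\textbf{Part (ii).} For the grid \eqref{eq:strat}, $\rho_k\le2\rho\le1/2$, so $\Gamma\le2\rho\ell$. Put $\bar e(u)=\sqrt u\,e_s(u)\lesssim\sqrt\ell$ and $\mathcal I=\int_\tau^1\bar e(u)\,\mathrm du/u\le\sqrt\ell\,\cS_p(s)$. Then
\begin{equation}\label{eq:mean}
\cE\le2\rho\sum_{k=0}^{K-1}\bar e(u_k),\qquad\E\,\rho\sum_{k=1}^{K-1}\bar e(u_k)=\mathcal I .
\end{equation}
Hence $\E\,\cE\lesssim\mathcal I+\rho\sqrt\ell$, which proves (ii).

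\medskip\noindent\textbf{Part (iii).} We compare $\bar e$ with a quantity that does not depend on $p$. Let $\bar q_u$ be the density of $X_u$ for the uniform target, so that $q_u\asymp\bar q_u$. For $\tau\le u\le e^{-\rho}$, define
\[
\omega_s(u)=\sqrt u\int_0^1\|s(u,\cdot)-s(ue^{\rho z},\cdot)\|_{L^2(\bar q_u)}\,\mathrm dz,\qquad\widetilde e(u)=\int_0^1\bar e(ue^{\rho z})\,\mathrm dz .
\]
For $u\le v\le e^\rho u$, the triangle inequality and Lemma \ref{lem:score}(c) give
\[
\big|e_s(u)-\|s(u,\cdot)-s(v,\cdot)\|_{L^2(q_u)}\big|\lesssim e_s(v)+\rho/\sqrt u .
\]
Consequently $\bar e\lesssim\omega_s+\widetilde e+\rho$ and $\omega_s\lesssim\bar e+\widetilde e+\rho$. The intervals $[u_k,e^\rho u_k]$, $2\le k\le K-1$, cover each point at most twice, so $\rho\sum_{k=2}^{K-1}\widetilde e(u_k)\le2\mathcal I$ for every realization of the grid. With $\Omega_s=\sum_{k=2}^{K-1}\omega_s(u_k)$, we deduce from \eqref{eq:mean} that, for every $p\in\cP$,
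\begin{equation}\label{eq:omega}
\cE\lesssim\rho\,\Omega_s+\mathcal I+\rho\ell,\qquad\rho\,\E\Omega_s\lesssim\mathcal I+\rho\ell .
\end{equation}

The terms of $\Omega_s$ are independent and lie in $[0,B']$, where $B'=2\sqrt dB$. Since $e^z\le1+2z$ on $[0,1]$, we have $\E e^{\Omega_s/B'}\le e^{2\E\Omega_s/B'}$. Thus $\mathbb P(\Omega_s>2\E\Omega_s+B'z)\le e^{-z}$ for $z>0$. By Proposition \ref{prop:nn}(b) and the clipping of the input, $\cC^+$ has a $\tau$-net for the uniform norm on $[\tau,1]\times\R^d$ with log-cardinality $\lesssim N\ell^{17}$. Replacing $s$ by a nearest point of the net changes $\rho\,\Omega_s$ by $\mathcal O(\ell\tau)$. A union bound shows that, with probability at least $1-1/n$,
\[
\rho\,\Omega_s\le2\rho\,\E\Omega_s+C\rho\sqrt\ell\,N\ell^{17}+C\ell\tau\qquad\text{for all }s\in\cC^+ .
\]
This event does not depend on $p$. On it, \eqref{eq:omega} gives $\sqrt\ell\,\cE\lesssim\ell\,\cS_p(s)+\ell^{19}N/K+\eps$, which proves (iii).
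\end{proof}

\section{Main Result}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s$ be the network in Assumption \ref{ass:approx}. The pairs $(\bar p,s^\sharp)$ and $(\bar p,s^\flat)$ from Theorems \ref{thm:equi} and \ref{thm:any} are accurate. They give the lower bounds in (i) and (ii). The upper bounds in (i), (ii) and (iii) follow from parts (i), (iii) and (ii) of Theorem \ref{thm:upper}, respectively. For $K<4\ell+1$, the upper bound in (ii) holds because the output is bounded.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
\subsection{Switching between networks}
A \emph{gate} is a network $g:[\tau,1]\times\R^d\to[0,1]$ of depth at most $L$ and size $\mathcal O(N)$, with parameters bounded by $\kappa$, such that $g(u,x)=g(u,\clip(x,-C_0,C_0))$.

\begin{lemma}[Switching]\label{lem:switch}
For $s,s'\in\cC$ and a gate $g$, let
\[
\Sw(s,s';g)=s+\clip\big(s'-s,\,-2Bg/\sqrt\tau,\,2Bg/\sqrt\tau\big).
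\]
This function equals $s$ where $g=0$ and $s'$ where $g=1$, and each of its coordinates lies between those of $s$ and $s'$. It belongs to $\cC^+$. It stays within the size limits of $\cC^+$ if a network of bounded depth and size $\mathcal O(N)$ is added to it.
\end{lemma}

\begin{proof}
The first claims follow from $\|s'-s\|_\infty\le2B/\sqrt\tau$, and they imply \eqref{eq:bound}. Invariance under clipping of the input is inherited. Run $s,s',g$ in parallel, carry their outputs forward as $z_+-(-z)_+$, and use $\clip(z,-c,c)=(z+c)_+-(z-c)_+-c$. This gives depth $L+\mathcal O(1)$, width $2M+\mathcal O(N)$ and at most $4J+\mathcal O(N)$ parameters. It remains to note that $N=o(M)$ and $N=o(J)$.
\end{proof}

\subsection{Bounds on the score}
\begin{lemma}\label{lem:score}
Let $p\in\cP$ and $0<u\le1$.
\begin{enumerate}
\item[(a)] $\E\exp(u\|s^*(u,X_u)\|^2/4)\le2^{d/2}$. In particular, \eqref{eq:bound} implies $e_s(u)^2\lesssim\ell/u$.
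\item[(b)] Uniformly in $x$,
\[
\|s^*\|\lesssim\frac{1+\|x\|}u,\quad\|\nabla s^*\|\lesssim\frac1u,\quad\|\nabla^2s^*\|\lesssim\frac1{u^{3/2}},\quad\|\partial_us^*\|\lesssim\frac1{u^{3/2}}+\frac{\|s^*\|}u .
\]
\item[(c)] For $v\ge u$, we have $q_u\le(v/u)^{d/2}q_v$. If $u\le v\le\min\{2u,1\}$, then $\|s^*(v,\cdot)-s^*(u,\cdot)\|_{L^4(q_u)}\lesssim(v-u)u^{-3/2}$.
\item[(d)] For bounded $f$ and $F(u,x)=\E[f(Y)\mid X_u=x]$, we have $\|\nabla F(u,\cdot)\|_{L^2(q_u)}\lesssim u^{-1/2}\|f\|_{L^2(p)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $s^*(u,x)=\E[Y-x\mid X_u=x]/u$. This gives the first bound in (b), and Jensen's inequality gives (a).

The conditional density of $Y$ given $X_u=x$ is at most $C_u/C_l$ times the density of $\mathcal N(x,uI_d)$ conditioned on $Q$. Each coordinate of the latter law satisfies the Brascamp--Lieb inequality $\mathrm{Var}(f)\le u\,\E (f')^2$ \cite{bl}. Applying it to the centered coordinate and to its square bounds the variance by $u$ and the fourth central moment by $5u^2$. So the conditional central moments of $Y$ of order $j\le4$ are $\mathcal O(u^{j/2})$, uniformly in $x$.

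Now $\nabla s^*=u^{-2}\mathrm{Cov}(Y\mid X_u=x)-u^{-1}I_d$, and $\nabla^2s^*$ is $u^{-3}$ times the conditional third central moment tensor. The heat equation gives $\partial_us^*=\frac12\Delta s^*+(\nabla s^*)s^*$. This proves (b).

The first claim in (c) holds for Gaussian kernels, and hence for their mixtures. The second follows by integrating $\partial_us^*$ and using (a), (b) and the first claim.

Finally, $\nabla F=u^{-1}\mathrm{Cov}(f(Y),Y\mid X_u=x)$. Hence $\|\nabla F\|^2\lesssim u^{-1}\E[f(Y)^2\mid X_u=x]$, and integrating against $q_u$ gives (d).
\end{proof}

\end{document}
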